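# The Price of Realized Safety in Semi-Infinitely Constrained MDPs with Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-infinitely constrained Markov decision processes in which the costs actually incurred over $T$ episodes must meet a continuum of budgets. Let $b(n)$ be the *over-conservative bias*: the optimal value lost, on average, when the problem is solved on $n$ sampled initial states. Every controller has loss (regret plus penalized realized violation) at least $Tb(T)$. We give a primal-dual method with loss $O(\chi\sum_{n\le T}b(n))$, plus an additive term proportional, up to logarithms, to $\chi$ times a factorization norm of the costs. The method knows the dynamics but not the initial distribution. The constant $\chi$, assumed finite, compares transition noise with initial-state noise. No nondegeneracy, curvature or uniqueness condition is needed. The factorization norm is at most logarithmic in $T$ for Lipschitz costs on a planar index set, whatever the state space, and the dependence on it is necessary up to logarithms. Given a surely safe fallback policy, every budget is met with probability one.

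## 1 Introduction

Constrained Markov decision processes (CMDPs) [Altman, 1999] model safety by bounds on expected costs. Some requirements, such as a pollution limit at every point of a region, call for a continuum of bounds. This leads to the semi-infinitely constrained MDP (SICMDP) of Zhang et al. [2024].

Wang et al. [2026] identify a statistical difficulty in this model. Enforcing the worst of many noisy constraint estimates makes a policy too cautious, which they call the over-conservative bias. Their primal-dual method SI-PDPO replaces the worst index by a smoothed measure and reduces the bias in experiments. Their analysis uses exact values and bounds expected costs. This leaves two questions. **1)** Is the bias an artifact of particular algorithms, or must it be paid? **2)** What does it cost to keep the *realized* cost within budget at every index? Repeating an optimal policy typically overshoots by order $\sqrt T$ in $T$ episodes.

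We show that the two questions have a common answer. For known dynamics, under a noise-comparison assumption and up to an additive discrepancy term,

$$T\,b(T)\;\le\;\text{price of realized safety}\;\lesssim\;\sum_{n\le T}b(n).$$

The left side binds even a controller that sees all initial states in advance. The right side is attained by one method that knows neither $b$ nor the initial distribution. We call it **S**emi-**I**nfinite **P**rimal-**D**ual with **C**arry-**O**ver (SI-PDCO).

**Contributions.**

1) We prove these bounds instance by instance (Theorems 1 and 2). They match up to a constant when $b(n)\asymp n^{-a}$ with $a<1$ and the additive term is of lower order. The additive term is unavoidable up to logarithms.

2) Given a surely safe fallback, we obtain zero realized violation with probability one (Theorem 3).

3) We determine the resulting rates. For finite MDPs with Lipschitz constraints, the price is polylogarithmic for almost every initial distribution, yet every exponent in $(0,1/2)$ occurs. For a one-step sewage model with a continuum of sources, it is $O(\log^4T)$ for every positive Lipschitz pollution limit.

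### 1.1 Related Works

**Constrained reinforcement learning.** Zhang et al. [2024], Zhang et al. [2025] and Wang et al. [2026] control expected costs in SICMDPs. Brantley et al. [2020] treat finitely many realized budgets with unknown dynamics, at the $\sqrt T$ scale.

**Online allocation.** With one step per episode, our problem is online allocation with i.i.d. arrivals. General convex constraints admit $\sqrt T$-type bounds [Agrawal and Devanur, 2015]. Zong and Jiang [2026] handle infinitely many constraints through function approximation. Logarithmic or bounded regret is known for finitely many constraints under nondegeneracy or curvature conditions [Jasin and Kumar, 2012; Li and Ye, 2022; Bray, 2025; Balseiro et al., 2024]. Vera and Banerjee [2021], Jiang et al. [2025] and Besbes et al. [2025] handle degeneracy for particular classes of distributions by changing the benchmark, and the last of these finds a spectrum of polynomial rates. We keep the expected-cost optimum as the benchmark and compare with the hindsight gap of the same instance. To our knowledge, this comparison is new even for finitely many constraints.

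**Tools.** The lower bound $Tb(T)$ is the classical hindsight argument, and $b$ is the bias of sample average approximation [Mak et al., 1999]. Geometric phases appear in Agrawal et al. [2014]. We borrow four ideas from differential privacy:

- private outputs generalize [Dwork et al., 2015];
- allocation problems can be solved with noisy prices [Hsu et al., 2016];
- perturbed potentials are multiplicatively stable [Abernethy et al., 2019];
- the noise required is related to discrepancy [Nikolov et al., 2013].

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space $\mathcal S$ is standard Borel and the action space $\mathcal A$ is finite. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Rewards satisfy $|r|\le1$. An episode is a trajectory $\tau=(s_0,a_0,s_1,\dots)$ with $s_0\sim\mu$ and return $R(\tau)=\sum_h\gamma^hr(s_h,a_h)$. We write $\mu V=\int V\,d\mu$.

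A *pure* policy is deterministic and stationary. A *mixture* is a distribution on finitely many pure policies, sampled afresh at the start of each episode. A *controller* runs $T\ge2$ episodes and may use all past observations. The letter $K$ denotes absolute constants that may change between occurrences.

### 2.2 Semi-Infinitely Constrained Markov Decision Process

The index set $Y\subset\mathbb R^m$ is compact. The costs $|c_y|\le1$ and thresholds $|u_y|\le H$ are continuous in $y$. With $C_y(\tau)=\sum_h\gamma^hc_y(s_h,a_h)$, the SICMDP is

$$\max_\pi\ \mathbb E_\pi R(\tau)\quad\text{s.t.}\quad \mathbb E_\pi C_y(\tau)\le u_y\ \ \forall y\in Y.\tag{1}$$

### 2.3 Factorization of the Costs

An *$(M,w)$-sketch* at horizon $T$ consists of:

- a measurable surjection $\iota:Y\to[M]$ and numbers $\tilde u_1,\dots,\tilde u_M$;
- a matrix $\mathbf A\in\mathbb R^{M\times d}$ whose rows have Euclidean norm at most $w$;
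- a measurable map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $|\varphi|\le1$.

We require, for all $y,s,a$,

$$|c_y(s,a)-(\mathbf A\varphi(s,a))_{\iota(y)}|\le1/T,\qquad|u_y-\tilde u_{\iota(y)}|\le H/T.$$

We take $M\ge2$ and $w\ge1$. The least $w$ in an exact factorization of a matrix $B$ is its norm $\gamma_2(B)$.

If $Y$ is finite, $w=\sqrt{|Y|}$ works. If $c$ and $u$ are uniformly Lipschitz in $y$, one can take $\log M=O(\log T)$, together with either of the following (Appendix B):

- $w=\sqrt{|\mathcal S||\mathcal A|}$ when $\mathcal S$ is finite;
- $w=O(\log T)$ when $m\le2$, for any state space.

## 3 Semi-Infinite Primal-Dual with Carry-Over

### 3.1 The Lagrangian Formulation

Fix $\bar\rho\ge1$, and let $\mathcal V$ be the set of nonnegative measures on $Y$ of mass at most $\bar\rho$. Define

$$L_\Lambda(\tau)=R(\tau)-\langle\Lambda,C(\tau)-u\rangle,\qquad V_\Lambda(s)=\max_\pi\mathbb E_\pi[L_\Lambda\mid s_0=s],\qquad p(\mu)=\min_{\Lambda\in\mathcal V}\mu V_\Lambda.$$

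By the minimax theorem, $p(\mu)$ is the value of (1) with the constraints replaced by the penalty $\bar\rho\sup_y(\mathbb E_\pi C_y-u_y)_+$. Under Slater's condition with slack $\xi H$, minimizers have mass at most $\rho_*=2/\xi$. For $\bar\rho>\rho_*$, $p(\mu)$ is then the value of (1) itself (compare Wang et al. [2026, Theorem 1 and Lemma A.4]).

We measure a controller by

$$\mathrm{Reg}_T=Tp(\mu)-\mathbb E\sum_{t\le T}R(\tau_t),\qquad \mathrm{Vio}_T=\mathbb E\sup_{y\in Y}\Big(\sum_{t\le T}(C_y(\tau_t)-u_y)\Big)_+,$$

$$\mathrm{Loss}_T=\mathrm{Reg}_T+\bar\rho\,\mathrm{Vio}_T=\mathbb E\sup_{\Lambda\in\mathcal V}\sum_{t\le T}\big(p(\mu)-L_\Lambda(\tau_t)\big).$$

The supremum is inside the expectation. Always $\mathrm{Reg}_T\le\mathrm{Loss}_T$. Under Slater's condition, $\mathrm{Reg}_T\ge-\rho_*\mathrm{Vio}_T$, so also $\mathrm{Vio}_T\le\mathrm{Loss}_T/(\bar\rho-\rho_*)$ when $\bar\rho>\rho_*$. The *price of realized safety* $\mathrm{Loss}^*_T$ is the infimum of $\mathrm{Loss}_T$ over controllers that know the whole model.

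### 3.2 The Over-Conservative Bias

Let $\hat\mu_n$ be the empirical law of $n$ independent initial states. The over-conservative bias is

$$b(n)=p(\mu)-\mathbb E\,p(\hat\mu_n).$$

Since $p$ is concave, $b$ is nonnegative and nonincreasing.

**Theorem 1 (Lower bounds).**

*(a) Every controller has $\mathrm{Loss}_T\ge Tb(T)$, even if it is shown all $T$ initial states in advance.*

*(b) Let $B\in[-1,1]^{M\times N}$ with $M\ge2$. There is a SICMDP with $\gamma=0$ that satisfies Slater's condition, has a $(2M,\gamma_2(B)+1)$-sketch and has $b\equiv0$, but for which $\mathrm{Loss}_T^*\ge\gamma_2(B)/(K\log M)$ for all large $T$.*

The proof is in Appendix A.1.

### 3.3 First-order Method with Carry-Over

The method works with the sketched costs $\mathbf A\varphi$ and thresholds $\tilde u$. Write $\Phi(\tau)=\sum_h\gamma^h\varphi(s_h,a_h)$ and $\Phi^\pi(s)=\mathbb E_\pi[\Phi(\tau)\mid s_0=s]$. Choose $\epsilon\in(0,1/72]$ and set

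$$\sigma=3\sqrt{\log T}/\epsilon,\qquad I=T^2,\qquad\eta=1/(Hw\sigma I).$$

Split the episodes into phases of lengths $n_1,\dots,n_J$. Start from the longest list $1,2,\dots,2^k,2^k,\dots,2,1$ whose sum is at most $T$. Insert each binary digit of the remainder beside a phase of equal length, or at the peak. Then $n_1=n_J=1$, consecutive ratios lie in $[1/2,2]$, and each power of two occurs at most three times.

Phase 1 plays any pure policy and sets $d_1=\mathbf A\Phi(\tau_1)-\tilde u$. In phase $j\ge2$, let $\hat\mu$ be the empirical law of the initial states of phase $j-1$. Set $x=0\in\mathbb R^M$ and repeat the following two steps for $i=1,\dots,I$.

**Primal Update.** Put $\Lambda_i(l)=\bar\rho\,e^{\eta x_l}/(1+\sum_{l'}e^{\eta x_{l'}})$. Let $\pi_i$ be a pure policy that is optimal, from every state, for the unconstrained reward $r-\langle\Lambda_i,\mathbf A\varphi\rangle$.

**Dual Update.** With a fresh $\zeta_i\sim N(0,I_d)$, set

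$$v_i=d_{j-1}+n_j(\mathbf A\,\hat\mu\Phi^{\pi_i}-\tilde u),\qquad x\leftarrow x+v_i+12H\sigma\sqrt I\,\mathbf A\zeta_i.$$

Then play the uniform mixture $\nu_j$ of $\pi_1,\dots,\pi_I$ for $n_j$ episodes. Carry over the difference between realized and planned cost:

$$d_j=\sum_{t\in\text{phase }j}\mathbf A\Phi(\tau_t)-n_j\mathbf A\,\hat\mu\Phi^{\nu_j}.$$

**Remark 1 (Comparison with SI-PDPO).** Both methods run entropic mirror descent on the multiplier and average the policies. Here each phase also repairs the surprise of the previous one, while planned slack is discarded. The Gaussian noise keeps the prices from overfitting the sampled states.

### 3.4 Regret Analysis

**Assumption 1 (Sketch).** *An $(M,w)$-sketch at horizon $T$ is given.*

**Assumption 2 (Noise comparison).** *There is $\chi\ge1$ such that, for every pure policy $\pi$ and bounded measurable $V$,*

$$\sum_{h\ge0}\gamma^{2h}\,\mathbb E_\pi\mathrm{Var}\big(V(s_h)\mid s_0,\dots,s_{h-1}\big)\le\chi\,\mathrm{Var}_\mu(V).$$

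We have $\chi=1$ if $\gamma=0$ or if the transitions are deterministic. Suppose instead that every normalized state occupancy is at most $C_\infty\mu$, the usual distribution-mismatch condition. Then $\chi=HC_\infty$ works, because the $h$-th expectation is at most $\mathbb E_\pi(V(s_h)-\mu V)^2$.

Let

$$W=\bar\rho Hw\sigma\log M.$$

**Theorem 2 (Main result).** *Under Assumptions 1 and 2, SI-PDCO satisfies*

$$\mathrm{Loss}_T\le K\chi\Big(\sum_{n\le T}b(n)+W\log T\Big).\tag{2}$$

*By Theorem 1(a), therefore, $\mathrm{Loss}_T\le K\chi\log T\,\big(\max_{n\le T}\mathrm{Loss}_n^*+W\big)$.*

The proof is in Appendices A.2–A.4. Its main step shows that the noise of $n$ episodes can be repaired by a constant fraction of $n$ further episodes, at a cost governed by $b$.

**Theorem 3 (Hard budgets).** *Let Assumptions 1 and 2 hold. Suppose that a known fallback policy has $C_y(\tau)\le u_y-\xi H$ for all $y$ almost surely, where $\xi\in(0,1]$. Take $\bar\rho=8/\xi$ and $\epsilon=\xi/256$. Then SI-PDCO, with a rule for switching to the fallback, has $\sum_{t\le T}C_y(\tau_t)\le Tu_y$ for all $y$ with probability one. Its regret is at most the right side of (2). Every controller with this budget guarantee has regret at least $Tb(T)$.*

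The proof is in Appendix A.5.

The bias can also be measured with Monte Carlo trajectories, as in the experiments of Wang et al. [2026]. Suppose a mixture $\nu^*$ attains $p(\mu)$. Let $\varepsilon_n(y)$ be the error of the average of $C_y$ over $n$ episodes of $\nu^*$. Let $\beta(n)$ be the expected drop in $p(\mu)$ when $u$ is replaced by $u-\varepsilon_n$.

**Proposition 1.** *Under Assumptions 1 and 2, the bound (2) also holds with $\beta$ in place of $b$. Conversely, $T\beta(T)\le K\chi(\mathrm{Loss}_k^*+W)$ for some $k\le T$.*

## 4 Examples

Proofs are in Appendix B. Implied constants may depend on the instance.

### 4.1 Finite Models

**Corollary 1.** *Let $\mathcal S$ be finite, let $\mu$ have full support, and let $c,u$ be Lipschitz in $y$.*

*(a) If $p$ is differentiable at $\mu$, then SI-PDCO has loss $o(\sqrt T)$. Otherwise $\mathrm{Loss}_T^*=\Omega(\sqrt T)$.*

*(b) For Lebesgue-almost every $\mu$, SI-PDCO has loss $O(\log^{5/2}T)$. If $Y$ is finite, this holds at every point of differentiability.*

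*(c) For every $a\in(0,1/2)$ there is a two-state instance with $Y=[-1,1]$ on which both $\mathrm{Loss}_T^*$ and the loss of SI-PDCO are $\Theta(T^a)$.*

For finite MDPs with full-support $\mu$, the intermediate exponents thus require infinitely many constraints.

Feedback is essential in (b). Suppose a minimizer $\Lambda^*$ has mass below $\bar\rho$, and the variance of $\langle\Lambda^*,C(\tau)\rangle$ is bounded away from zero over all policies. Then every fixed schedule of policies has loss $\Omega(\sqrt T)$.

### 4.2 Discharge of Sewage

We use the pollution kernel of Zhang et al. [2024] with a continuum of sources and $\gamma=0$. A request has a location $z\in[0,2]^2$, drawn from an arbitrary unknown law, and an independent value $\upsilon$ uniform on $[0,1]$. Accepting it earns $\upsilon$ and adds pollution $1/(1+|y-z|^2)$ at each $y\in[0,2]^2$. Rejecting it earns and costs nothing.

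**Corollary 2.** *For every Lipschitz limit $u:[0,2]^2\to[\xi,1]$ with $\xi>0$, the controller of Theorem 3 keeps the total pollution at most $Tu_y$ at every $y$, with probability one. Its regret is $O(\log^4T)$.*

Nothing is assumed about the set of binding constraints, which may be the whole region.

## 5 Conclusion

With known dynamics, and up to the factors and the additive term in Theorem 2, the over-conservative bias is the price of meeting a continuum of realized budgets. A single primal-dual method pays this price on every instance covered by Assumptions 1 and 2.

**Limitations.**

- The transition kernel must be known. Without active constraints $b\equiv0$, while learning the kernel has worst-case regret of order $\sqrt T$.
- Some form of Assumption 2 is needed, since a deterministic initial state gives $b\equiv0$ however noisy the transitions are.
- For Lipschitz costs with $m\ge3$ and large state spaces, $w$ can be polynomial in $T$.
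- Budgets apply to totals over the $T$ episodes, and regret is measured against (1) rather than a hindsight optimum.
- We have not optimized computation. Each phase stores $M$ weights and makes $T^2$ planning calls.

## A Omitted Proofs

### A.1 Proof of Theorem 1

(a) Condition on the initial states $s^1,\dots,s^T$. For each fixed $\Lambda$, the conditional mean of $L_\Lambda(\tau_t)$ is at most $V_\Lambda(s^t)$. By Jensen's inequality, the conditional loss is at least $T(p(\mu)-p(\hat\mu_T))$. Take expectations.

(b) Matoušek et al. [2020] prove that $B$ has a $k\times k$ submatrix $B'$, for some $k$, with $|\det B'|^{1/k}\ge\gamma_2(B)/(K\log M)$. Take one state for each of these $k$ columns, of probability $1/(2k)$, and an idle state of probability $1/2$. Index the constraints by $(l,\pm)$ and set $u=0$.

At a column state $s$, action $a\in\{\pm1\}$ has reward $0$ and costs $\pm aB_{ls}$. At the idle state, one action has zero reward and cost. The other has reward $-1$ and all costs $-1$.

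Random signs together with this last action satisfy Slater's condition. Appending one coordinate to a factorization of $B$ gives the sketch. Since $V_\Lambda\ge0=V_0$, we have $p\equiv0$ and $b\equiv0$.

Fix a controller and write $\mathcal L=\mathrm{Loss}_T$. Let $x\in\mathbb Z^k$ hold the sums of the signs chosen at the column states. If the costly action is used $j$ times, the realized loss is at least $j+(\|B'x\|_\infty-j)_+\ge\|B'x\|_\infty$.

Modulo 2, $x$ is the vector of visit counts. For large $T$, its law is within $1/8$ of uniform in total variation. By Markov's inequality, more than half of the classes of $\mathbb Z^k/2\mathbb Z^k$ meet $4\mathcal LQ$, where $Q=\{x:\|B'x\|_\infty\le1\}$. Every class is a sum of two such classes, so $\mathbb Z^k\subset2\mathbb Z^k+8\mathcal LQ$.

Rescale and iterate, as in Lovász et al. [1986]. This gives $\mathbb R^k=\mathbb Z^k+8\mathcal LQ$. Comparing volumes, $(16\mathcal L)^k\ge|\det B'|$. ∎

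### A.2 Notation and Two Lemmas

Passing to the sketch changes each $L_\Lambda$ by at most $2\bar\rho H/T$. It therefore changes $\mathrm{Loss}_T$, $Tb(n)$ and $T\beta(n)$ by at most $K\bar\rho H$. From now on we assume that $Y=[M]$ and $c=\mathbf A\varphi$, with $|c|\le2$ and $|u|\le2H$. For $\zeta\sim N(0,I_d)$ we use the standard bound $\mathbb E\|\mathbf A\zeta\|_\infty^2\le Kw^2\log M$.

Let $\ell(\tau)$ be the affine function $\Lambda\mapsto p(\mu)-L_\Lambda(\tau)$. Its linear part is $\mathbf A\Phi(\tau)-u$. Let $\ell^\nu(s)$ be its mean under a mixture $\nu$ started at $s$. Define

$$g_\Lambda=V_\Lambda-p(\mu),\qquad\Gamma(\Lambda)=\mu g_\Lambda\ge0,\qquad f^\nu_\Lambda=\ell^\nu(\Lambda)+g_\Lambda\ge0.$$

The function $f^\nu_\Lambda$ is the suboptimality of $\nu$ at prices $\Lambda$. All of these are bounded by $10\bar\rho H$. Put

$$e(\nu)=\sup_\Lambda[\mu\ell^\nu(\Lambda)-\Gamma(\Lambda)].$$

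Evaluating at a zero of $\Gamma$ shows that $e(\nu)\ge0$. By definition,

$$\mu f^\nu_\Lambda\le e(\nu)+2\Gamma(\Lambda).\tag{3}$$

Exponential weights against exact best responses under $\mu$ yields a mixture $\nu^*$ with $\sup_\Lambda\mu\ell^{\nu^*}(\Lambda)\le\delta:=4\bar\rho H/T$. The mixture in Proposition 1 also has this property. Writing $\ell^*$ and $f^*$ for its functions,

$$e(\nu^*)\le\delta,\qquad\mu f^*_\Lambda\le\Gamma(\Lambda)+\delta.\tag{4}$$

For a random affine function $x$ and $\kappa\ge0$, define the *repair cost*

$$\mathsf P_\kappa(x)=\mathbb E\sup_{\Lambda\in\mathcal V}[x(\Lambda)-\kappa\Gamma(\Lambda)].$$

It is nonincreasing in $\kappa$. It is subadditive and positively homogeneous in the pair $(\kappa,x)$.

Consider data $X=(X_1,\dots,X_n)$ and successive releases $O_i=q_i(O_{<i},X)+\sigma_i\zeta_i$ with independent standard Gaussian vectors $\zeta_i$. Suppose that changing one $X_t$ moves $q_i$ by at most $\Delta_i$ in Euclidean norm. We call $O=(O_i)_i$ *stable* if $\sum_i\Delta_i^2/\sigma_i^2\le\sigma^{-2}$. The following facts are standard in differential privacy.

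**Lemma A.1 (Stability).** *Let $O$ be stable and $0\le F\le\bar F$.*

*(a) If $X$ and $X'$ differ in one entry, then $\mathbb EF(O(X))\le e^\epsilon\,\mathbb EF(O(X'))+\bar F/T$.*

*(b) If $X_1,\dots,X_n$ are i.i.d. with law $Q$ and $n\le T$, then*

$$\Big|\mathbb E\sum_t\big[F(O,X_t)-QF(O,\cdot)\big]\Big|\le2\epsilon n\,\mathbb E\,QF(O,\cdot)+\bar F.$$

*Proof.* Under $X$, the log-likelihood ratio is $\sum_i(\langle m_i,\zeta_i\rangle+|m_i|^2/2)$. Here the $m_i$ are predictable and $\sum_i|m_i|^2\le\sigma^{-2}\le\epsilon$. The ratio exceeds $\epsilon$ with probability at most $e^{-\epsilon^2\sigma^2/8}\le1/T$, which gives (a).

For (b), let $X'$ be $X$ with $X_t$ resampled. Then $\mathbb EF(O(X'),X_t)=\mathbb E\,QF(O,\cdot)$. Apply (a) in both directions, use $e^\epsilon-1\le2\epsilon$, and sum over $t$. ∎

The next lemma is a multiplicative form of Lindeberg's replacement argument. Its error does not grow with the number of summands.

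**Lemma A.2 (Convex comparison).** *Let $U:\mathbb R^d\to\mathbb R$ be convex, with $|U(x)-U(x')|\le\bar\rho\|\mathbf A(x-x')\|_\infty$. Let $z_1,\dots,z_k,z_1',\dots,z_k'$ be independent centered vectors of norm at most $D$, where $k\le T$. If $\mathrm{Cov}(z_i')\succeq4\,\mathrm{Cov}(z_i)$ for all $i$, then*

$$\mathbb EU\Big(\sum_iz_i\Big)\le\mathbb EU\Big(\sum_iz_i'\Big)+K\bar\rho wD\sigma\sqrt{\log M}.$$

*Proof.* Rescale so that $D=1$. Put $U_1(x)=\mathbb EU(x+\zeta)$ and $U_2(x)=\mathbb EU_1(x+\sigma\zeta)$. Then $U\le U_2\le U+K\bar\rho w\sigma\sqrt{\log M}$.

The function $U$ is $\bar\rho w$-Lipschitz. So for $|v|\le1$,

$$0\le v^\top\nabla^2U_1(x)v=\mathbb E[\langle v,\zeta\rangle\langle v,\nabla U(x+\zeta)\rangle]\le\bar\rho w.$$

Write $q_x(v)=v^\top\nabla^2U_2(x)v$. Lemma A.1(a), applied to the function just displayed, gives $q_{x'}(v)\le2q_x(v)+\bar\rho w/T$ whenever $|x-x'|\le1$. By Taylor's formula,

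$$\tfrac14q_x(v)-\tfrac{\bar\rho w}{4T}\le U_2(x+v)-U_2(x)-\langle\nabla U_2(x),v\rangle\le q_x(v)+\tfrac{\bar\rho w}{2T}.$$

Since $\nabla^2U_2\succeq0$, the covariance condition gives $\mathbb EU_2(x+z_i)\le\mathbb EU_2(x+z_i')+\bar\rho w/T$ for every $x$. Replace the summands one at a time. ∎

### A.3 The Cost of Repairing Noise

Set

$$\theta=\tfrac1{12},\qquad m_0=\lceil256\chi/\theta^2\rceil,\qquad\Psi(n)=n\,b(\lceil n/m_0\rceil)+\chi W.$$

**Lemma A.3.** *Let $\tau_1,\dots,\tau_n$ be independent episodes of a mixture $\nu$, with $n\le T$. Put $N=\sum_t(\ell(\tau_t)-\mu\ell^\nu)$. Then*

$$\mathsf P_{\theta n}(\pm N)\le\theta n\,e(\nu)+K\Psi(n).$$

*The same bound holds for $\sum_t(\ell^\nu(s^t)-\mu\ell^\nu)$, where the $s^t$ are the initial states.*

*Proof.* The last claim follows from the first by Jensen's inequality. If $n<m_0$, then $|N|\le20\bar\rho Hm_0\le K\chi W$. Otherwise put $k=\lceil n/m_0\rceil\le2n/m_0$ and $\lambda=2\sqrt{\chi m_0}$. Then $\lambda\le m_0$ and $4\lambda k\le\theta n$.

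Draw independent pairs $(\pi_t,s_t)\sim\nu\otimes\mu$ for $t\le k$, and let

$$Z=\sum_{t\le k}\big(\ell^{\pi_t}(s_t)-\mu\ell^\nu\big).$$

**From trajectories to initial states.** Fix $v\in\mathbb R^d$ and a pure policy $\pi$, and put $V=\langle v,\Phi^\pi\rangle$. The Bellman equation gives

$$\langle v,\Phi(\tau)\rangle-\mu V=\sum_{h\ge0}\gamma^h\big(V(s_h)-\mathbb E[V(s_h)\mid s_0,\dots,s_{h-1}]\big).$$

By Assumption 2, this martingale has variance at most $\chi\mathrm{Var}_\mu(V)$. The law of total variance over $\pi\sim\nu$ then gives

$$\mathrm{Cov}(\Phi(\tau))\preceq\chi\,\mathrm{Cov}(\Phi^{\pi_1}(s_1)).$$

Split the episodes into $k$ blocks of size at most $m_0$. Let $z_i$ be $\pm$ the centered sum of $\Phi$ over block $i$. Let $z_i'=\lambda(\Phi^{\pi_i}(s_i)-\mu\Phi^\nu)$. Lemma A.2 applies with $D=2Hm_0$ and

$$U(x)=\sup_\Lambda[\langle\Lambda,\mathbf Ax\rangle-4\lambda k\Gamma(\Lambda)].$$

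The constant terms of $N$ and $Z$ have mean zero, so

$$\mathsf P_{\theta n}(\pm N)\le\lambda\mathsf P_{4k}(Z)+K\chi W.\tag{5}$$

**From initial states to the bias.** Let $\hat\Lambda$ maximize $Z(\Lambda)+2H\sigma\langle\Lambda,\mathbf A\zeta\rangle-4k\Gamma(\Lambda)$. It is a function of the stable release $\sum_t\Phi^{\pi_t}(s_t)+2H\sigma\zeta$. Removing the perturbation gives

$$\mathsf P_{4k}(Z)\le\mathbb E[Z(\hat\Lambda)-4k\Gamma(\hat\Lambda)]+KW.$$

Now decompose

$$Z(\Lambda)=-\sum_tg_\Lambda(s_t)+k\Gamma(\Lambda)+\sum_t\big(f^{\pi_t}_\Lambda(s_t)-\mu f^\nu_\Lambda\big).\tag{6}$$

The supremum of the first term has mean $kb(k)$. By Lemma A.1(b) and (3), the last sum at $\hat\Lambda$ has mean at most $ke(\nu)+2k\,\mathbb E\Gamma(\hat\Lambda)+K\bar\rho H$. Hence

$$\mathsf P_{4k}(Z)\le kb(k)+ke(\nu)+KW.$$

Insert this in (5) and use $\lambda k\le\theta n$. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

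*Proof of Theorem 2.* Extend the vectors of the algorithm to affine functions by including their reward terms. Thus $d_1=\ell(\tau_1)$. For $j\ge2$, we have $d_j=N_j+E_j$, where

$$N_j=\sum_{t\in\text{phase }j}(\ell(\tau_t)-\mu\ell^{\nu_j}),\qquad E_j=n_j(\mu-\hat\mu)\ell^{\nu_j}.$$

The plan of phase $j$ is $\bar v_j=d_{j-1}+n_j\hat\mu\ell^{\nu_j}=\frac1I\sum_iv_i$. Telescoping gives

$$\sum_{t\le T}\ell(\tau_t)=\sum_{j\ge2}\bar v_j+d_J,\qquad|d_J|\le20\bar\rho H.\tag{7}$$

Put

$$e_j=n_j\mathbb E\,e(\nu_j),\qquad\Xi_j=n_j(\hat\mu-\mu)\ell^*,\qquad\Psi_j=\Psi(n_j)+\Psi(n_{j-1}),$$

with $\Psi_1=\Psi(1)$. Lemma A.3, homogeneity and (4) give

$$\mathsf P_{\theta n_j}(\pm\Xi_j)\le K\Psi_j,\qquad\mathsf P_{\theta n_j}(\pm N_j)\le\theta e_j+K\Psi_j.\tag{8}$$

The second bound is obtained conditionally on $\nu_j$.

**Stability.** Condition on everything that precedes the episodes of phase $j-1$. These episodes are then i.i.d. The dual updates of phase $j$ depend on them only through the releases

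$$\sum_{t\in\text{phase }j-1}\Phi(\tau_t)+n_j\hat\mu\Phi^{\pi_i}+12H\sigma\sqrt I\,\zeta_i,\qquad i\le I.$$

Each has sensitivity at most $6H$. For the analysis, append the release $n_j\hat\mu\Phi^{\nu_j}+8H\sigma\zeta$, which has sensitivity at most $4H$. The whole sequence is stable.

It determines every $\Lambda_i$ and the mixture $\nu_j$. It also determines the linear part of $\tilde E_j=E_j-8H\sigma\mathbf A\zeta$.

**The plan.** Let $\hat v_i$ be the noisy gain vectors added to $x$. Exponential weights has regret at most

$$\bar\rho\Big[\frac{\log(M+1)}\eta+\frac\eta2\sum_i\|\hat v_i\|_\infty^2\Big].$$

The noiseless gains have sup norm at most $KHT$, so $\mathbb E\|\hat v_i\|_\infty^2\le KH^2w^2\sigma^2I\log M$. The expected regret is therefore at most $KIW$.

The noise $\zeta_i$ is independent of $\Lambda_i$, and the averaged noise contributes at most $KW$. Hence

$$\mathsf P_0(\bar v_j)\le\frac1I\sum_i\mathbb E\,v_i(\Lambda_i)+KW.$$

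Since $\pi_i$ is a best response, $\ell^{\pi_i}(\Lambda_i)=-g_{\Lambda_i}=\ell^*(\Lambda_i)-f^*_{\Lambda_i}$. So

$$v_i(\Lambda_i)=d_{j-1}(\Lambda_i)+\Xi_j(\Lambda_i)-n_j\Gamma(\Lambda_i)-n_j(\hat\mu-\mu)f^*_{\Lambda_i}.$$

By Lemma A.1(b) and (4), the last term has mean at most $2\epsilon n_j\mathbb E\Gamma(\Lambda_i)+K\bar\rho H$. Using $1-2\epsilon-\theta\ge1/2$ and (8),

$$\mathsf P_0(\bar v_j)\le\mathsf P_{n_j/2}(d_{j-1})+K\Psi_j.\tag{9}$$

**The estimation error.** Fix a sign, and let $\hat\Lambda$ maximize $\pm\tilde E_j-2\theta n_j\Gamma$. Then

$$\mathsf P_{2\theta n_j}(\pm E_j)\le\mathbb E[\pm E_j(\hat\Lambda)-2\theta n_j\Gamma(\hat\Lambda)]+KW.$$

We have

$$E_j(\Lambda)=-\Xi_j(\Lambda)+n_j(\mu-\hat\mu)(f^{\nu_j}_\Lambda-f^*_\Lambda).$$

Apply Lemma A.1(b) to $f^{\nu_j}_{\hat\Lambda}$ and to $f^*_{\hat\Lambda}$. By (3) and (4), the mean of the second term at $\hat\Lambda$ is at most

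$$2\epsilon e_j+6\epsilon n_j\mathbb E\Gamma(\hat\Lambda)+K\bar\rho H$$

in absolute value. Since $6\epsilon\le\theta$, (8) gives

$$\mathsf P_{2\theta n_j}(\pm E_j)\le\theta e_j+K\Psi_j.\tag{10}$$

Adding (8) and (10), and using $3\theta n_j\le n_{j+1}/2$, we get

$$\mathsf P_{n_{j+1}/2}(\pm d_j)\le2\theta e_j+K\Psi_j.\tag{11}$$

This also holds for $j=1$, because $|d_1|\le10\bar\rho H$.

**Closing the recursion.** We have $n_j\mu\ell^{\nu_j}=\bar v_j-d_{j-1}+E_j$. By subadditivity and (9)–(11),

$$e_j\le\mathsf P_0(\bar v_j)+\mathsf P_{n_j/2}(-d_{j-1})+\mathsf P_{n_j/2}(E_j)\le4\theta e_{j-1}+\theta e_j+K(\Psi_j+\Psi_{j-1}).$$

Also $e_1\le10\bar\rho H$. Summing over $j$ and using $5\theta<1/2$ gives $\sum_je_j\le K\sum_j\Psi(n_j)$. By (9) and (11),

$$\sum_{j\ge2}\mathsf P_0(\bar v_j)\le K\sum_j\Psi(n_j).\tag{12}$$

There are at most $K\log T$ phases, and each power of two occurs at most three times. Since $b$ is nonincreasing,

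$$\sum_jn_jb(\lceil n_j/m_0\rceil)\le6\sum_{i\le T}b(\lceil i/m_0\rceil)\le6m_0\sum_{n\le T}b(n).$$

Together with (7) and (12), this proves (2). ∎

*Proof of Proposition 1.* Let $N$ be the centered loss of $n$ episodes of $\nu^*$. Then $n\beta(n)=\mathsf P_n(N)$, and $\beta$ is nonincreasing by Jensen's inequality. Put $k=\lceil T/m_0\rceil$. Lemma A.3 gives

$$T\beta(T)\le K\Psi(T)\le K\chi(kb(k)+W),$$

and Theorem 1(a) yields the converse claim.

For the upper bound, consider the first two terms of (6). They equal

$$\sum_t\big(\ell^*(s_t)-\mu\ell^*\big)(\Lambda)-\sum_t\big(f^*_\Lambda(s_t)-\mu f^*_\Lambda\big).$$

The first sum has $\mathsf P_k\le k\beta(k)$, by Jensen's inequality. By (4) and $f^*\ge0$, the remaining term is at most $k\Gamma(\Lambda)+k\delta$. The last sum of (6) uses a further offset $2k\Gamma$, so the total offset $4k\Gamma$ suffices. Thus Lemma A.3 holds with $\beta$ in place of $b$, and the rest of the proof is unchanged. ∎

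### A.5 Proof of Theorem 3

The lower bound is Theorem 1(a) with $\mathrm{Vio}_T=0$.

Let $X_t\in\mathbb R^M$ be the cumulative sketched excess cost after $t$ episodes of the unmodified algorithm. Switch permanently to the fallback at the first $t_0<T$ with

$$\max_lX_{t_0}(l)+4H>\xi H(T-t_0-1).$$

Set $t_0=T$ if this never happens.

The true excess is within $2H$ of the sketched one, and one episode adds at most $2H$. By induction, the true excess after $t$ episodes is at most $\xi H(T-t)$ at every $y$. So all budgets are met.

If $T<4/\xi$, the regret bound is trivial, so assume $T\ge4/\xi$. Switching costs at most $2H(T-t_0)\le\frac{\bar\rho}2(\Upsilon+5H)$, where

$$\Upsilon=\max_{t<T}\Big(\max_lX_t(l)-\tfrac{\xi H}2(T-t)\Big)_+.$$

Suppose that at time $t$ a fraction $\alpha$ of phase $j$ is complete, where $2\le j<J$. Let $N_{j,t}$ be the corresponding partial sum of $N_j$. Taking linear parts,

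$$X_t=\sum_{2\le i<j}\bar v_i+\alpha\bar v_j+(1-\alpha)d_{j-1}+\alpha E_j+N_{j,t}.$$

Also $T-t\ge\max(n_j,n_{j-1})/4$. With $a_j=\xi Hn_j/32$, it follows that

$$\Upsilon\le KH+\sum_{j\ge2}\Big[\big(\max_l\bar v_j(l)\big)_++\big(\max_t\|N_{j,t}\|_\infty-a_j\big)_++\big(\|E_j\|_\infty-a_j\big)_+\Big].$$

We bound the three terms in turn.

**Planned excess.** The fallback has slack at least $\xi H/2$ in the sketch. So a zero $\Lambda^*$ of $\Gamma$ has mass at most $4/\xi=\bar\rho/2$. Therefore

$$\sup_\Lambda\bar v_j(\Lambda)\ge\bar v_j(\Lambda^*)+\tfrac{\bar\rho}2\big(\max_l\bar v_j(l)\big)_+.$$

Since $\mathbb E\ell(\tau_t)(\Lambda^*)\ge0$, (7) gives $\sum_j\mathbb E\bar v_j(\Lambda^*)\ge-20\bar\rho H$. By (12), $\frac{\bar\rho}2\sum_j\mathbb E(\max_l\bar v_j(l))_+$ is at most the right side of (2).

**Episode noise.** Hoeffding's maximal inequality gives

$$\mathbb P\big(\max_t\|N_{j,t}\|_\infty>a_j+x\big)\le2Me^{-\xi x/(KH)}.$$

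The second term thus has mean at most $KH\log M/\xi\le KW/\bar\rho$.

**Estimation error.** Let the sign $\varsigma$ and the index $l$ maximize $\varsigma\tilde E_j(l)$. Let $\mathcal E$ be the event that this maximum exceeds $a_j$. Then

$$\mathbb E(\|E_j\|_\infty-a_j)_+\le\mathbb E[(\varsigma E_j(l)-a_j)1_{\mathcal E}]+KW/\bar\rho.$$

Apply Lemma A.1(b) to $F=(2H-\varsigma(\mathbf A\Phi^{\nu_j}(s))_l)1_{\mathcal E}\in[0,4H]$. It gives

$$\mathbb E[\varsigma E_j(l)1_{\mathcal E}]\le8\epsilon Hn_j\mathbb P(\mathcal E)+8H=a_j\mathbb P(\mathcal E)+8H.$$

So the third term also has mean at most $KW/\bar\rho$.

Sum over the phases and add the bound of Theorem 2. ∎

## B Details of the Examples

**Sketches.** If $Y$ is finite, take $\varphi=c/\sqrt{|Y|}$ and $\mathbf A=\sqrt{|Y|}\,I_{|Y|}$. For Lipschitz data, use a net of $Y$ with mesh $O(1/T)$. If $\mathcal S$ is finite, let $\varphi(s,a)$ be the indicator vector of $(s,a)$.

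If $m\le2$, choose a point of $Y$ in each dyadic square that meets $Y$. The difference between the cost approximations at levels $k$ and $k-1$ has $O(4^k)$ distinct rows and entries of size $O(2^{-k})$. Its $\gamma_2$ norm is therefore $O(1)$. Since $\gamma_2$ is subadditive, summing over $O(\log T)$ levels gives $w=O(\log T)$.

*Proof of Corollary 1.* Here $\chi\le H/\min_s\mu(s)$ and $W\log T=O(\log^{5/2}T)$. The function $p$ is concave and Lipschitz on the simplex.

(a) If $p$ is differentiable at $\mu$, the linear term of $p(\hat\mu_n)-p(\mu)$ has mean zero, so $b(n)=o(n^{-1/2})$. Otherwise $p$ has supergradients $v_1,v_2$ at $\mu$ whose difference is not constant. Then

$$b(n)\ge\tfrac12\mathbb E|(\hat\mu_n-\mu)(v_1-v_2)|=\Omega(n^{-1/2}).$$

(b) By Alexandrov's theorem, $p$ has a second-order expansion at almost every $\mu$, and there $b(n)=O(1/n)$. If $Y$ is finite, $p$ is piecewise linear. It is then linear near each point of differentiability, where $b(n)$ is exponentially small.

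(c) Let $q=2-2a$ and $1/q+1/q'=1$. Take $\gamma=0$, $\bar\rho\ge2$, uniform states $s\in\{\pm1\}$ and actions $x\in\{0,1\}$. Set

$$r=-x,\qquad c_y=(ys-x)/2,\qquad u_y=|y|^{q'}/(2q').$$

If the mean state is $\bar s$, the constraints say that $\mathbb Ex\ge|\bar s|^q/q$. Hence $p=-|\bar s|^q/q$ and $b(n)\asymp n^{-q/2}$. Theorems 1 and 2 both give the rate $T^{1-q/2}=T^a$. ∎

**Fixed schedules.** Choose $\kappa\in(0,1)$ with $(1+\kappa)\Lambda^*\in\mathcal V$. Testing the loss at $(1\pm\kappa)\Lambda^*$ gives

$$\mathrm{Loss}_T\ge\kappa\,\mathbb E\Big|\sum_t\langle\Lambda^*,C(\tau_t)-u\rangle\Big|.$$

The summands are independent and bounded, with variances bounded below. The right side is therefore $\Omega(\sqrt T)$.

*Proof of Corollary 2.* For $t\in[0,8]$,

$$\frac1{1+t}=\frac19\sum_{k\ge0}\Big(\frac{8-t}9\Big)^k.$$

So the kernel is within $1/n$ of a polynomial in $(y,z)$ of degree $O(\log n)$ that is bounded by 1 on the domain. This polynomial has rank $O(\log^2n)$. By John's theorem, a matrix of rank $d$ with entries bounded by 1 has $\gamma_2\le\sqrt d$. Hence $w=O(\log T)$. Rejection is the fallback, and $\chi=1$.

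Let $q_\Lambda(z)=\int(1+|y-z|^2)^{-1}\Lambda(dy)$, so that $V_\Lambda=(\upsilon-q_\Lambda(z))_++\langle\Lambda,u\rangle$. For a minimizer $\Lambda^*$, put

$$h_\Lambda=(\upsilon-q_\Lambda)_+-(\upsilon-q_{\Lambda^*})_+,\qquad\bar q_\Lambda=\min(q_\Lambda,1).$$

First-order optimality of $\Lambda^*$ and the uniform law of $\upsilon$ give

$$\Gamma(\Lambda)\ge\mathbb E\big[|\upsilon-q_\Lambda|\,1\{\upsilon\text{ lies between }q_\Lambda\text{ and }q_{\Lambda^*}\}\big]\ge\tfrac12\mathbb E(\bar q_\Lambda-\bar q_{\Lambda^*})^2\ge\tfrac12\mu h_\Lambda^2.$$

Therefore

$$b(n)\le\mathbb E\sup_\Lambda\big[(\mu-\hat\mu_n)h_\Lambda-\tfrac12\mu h_\Lambda^2\big].$$

By the polynomial approximation, $\{h_\Lambda\}$ has a sup-norm $O(1/n)$-net of log-cardinality $O(\log^3n)$. For each $h$ with $|h|\le1$,

$$\mathbb E\exp\Big(\tfrac n2\big[(\mu-\hat\mu_n)h-\tfrac12\mu h^2\big]\Big)\le1.$$

Taking the maximum over the net gives $b(n)=O(\log^3n/n)$. Theorem 3 then yields regret $O(\log^4T)$. ∎
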